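\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{question}{Open Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\Sub}{Q}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Nearly Orthogonally Decomposable Restrictions\\ of Arbitrary Third-Order Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

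\begin{document}
\maketitle

\begin{abstract}
A generic $n\times n\times n$ tensor can be made diagonal only on subspaces of dimension $O(\sqrt n)$. We show that this obstruction disappears when a small error in operator norm is allowed. If greedy constrained deflation, run on any real symmetric third-order tensor, returns $k$ values comparable to the first, then the tensor is nearly orthogonally decomposable on a subspace of dimension proportional to $k$. This is a tensor analogue of the Bourgain--Tzafriri theorem. We also show that every real third-order tensor of slice rank $k$ has a restriction of size at least $\eps^Ck$ within $\eps$ of the unit tensor, where $C$ is an absolute constant. Both results are optimal in their dependence on $k$.
\end{abstract}

\noindent\textbf{Key words.} orthogonally decomposable tensor, greedy deflation, restricted invertibility, subrank, slice rank

\smallskip
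\noindent\textbf{AMS subject classifications.} 15A18, 15A69, 46B07, 60B20

\section{Introduction}
A symmetric tensor $\T\in\bigotimes^3\R^n$ is \emph{symmetrically orthogonally decomposable (SOD)} when it is diagonal in some orthonormal basis $v_1,\dots,v_n$, that is, when
\[
\T=\lambda_1v_1^{\otimes3}+\dots+\lambda_nv_n^{\otimes3}.
\]
Such tensors and their perturbations underlie independent component analysis \cite{Comon} and moment methods for latent variable models \cite{AGHKT}. Their components can be extracted one at a time, much like the eigenvectors of a matrix.

\paragraph{Constrained deflation}
Algorithm~\ref{alg} is one such procedure, and goes back to Kolda \cite{Kolda}. Mu, Hsu and Goldfarb \cite{MHG17} proved that, for a suitable $\theta>0$, it recovers the components of an SOD tensor under noise whose operator norm need not decrease with $n$. When all the $\lambda_i$ equal $\lambda$, noise of norm $\lambda/50$ is allowed. The earlier guarantee for residual deflation \cite{MHG15} asks for noise of order $\lambda/\sqrt n$.

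\begin{algorithm}[ht]
\caption{Successive rank-one approximation with constrained deflation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a symmetric tensor $\T\in\bigotimes^3\R^n$ and $\theta\ge0$.
\FOR{$k=1$ to $n$}
\STATE $\hat v_k\in\argmax\{|\T(v,v,v)|:\ \norm v=1,\ |\ip v{\hat v_i}|\le\theta\text{ for }i<k\}$.
\STATE $\hat\lambda_k\gets\T(\hat v_k,\hat v_k,\hat v_k)$.
\ENDFOR
\RETURN $\{(\hat\lambda_k,\hat v_k)\}_{k=1}^n$.
\end{algorithmic}
\end{algorithm}

\paragraph{Arbitrary input}
With $\theta=0$, the algorithm assigns to any symmetric tensor the \emph{greedy values} $g_k=|\hat\lambda_k|$, which satisfy $\norm\T=g_1\ge\dots\ge g_n$. For a matrix, the same procedure produces a diagonalizing basis. For tensors there is usually no such basis. Indeed, if a generic symmetric tensor can be made diagonal on an $m$-dimensional subspace, then counting parameters gives $\binom{m+2}3\le nm$, so that $m\le\sqrt{6n}$. The dimension-free noise level of \cite{MHG17} suggests a weaker goal, to which this count does not apply.

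\begin{problem}\label{prob}
Given an arbitrary symmetric tensor, how large is the largest subspace on which it is an SOD tensor plus noise that is small relative to the smallest eigenvalue? Do the greedy values detect this subspace?
\end{problem}

We answer Problem~\ref{prob} up to constant factors. If $g_k$ is comparable to $g_1$, there is such a subspace of dimension proportional to $k$, with eigenvalues proportional to $g_k$ (Theorem~\ref{thm:main}). Conversely, such a subspace forces the corresponding greedy values to be large. If the inner product may also be chosen, no hypothesis is needed: the answer is the slice rank, for symmetric and nonsymmetric tensors alike (Theorem~\ref{thm:rank}). Thus the model of \cite{MHG17} occurs inside every symmetric third-order tensor, at the largest scale that its slice rank permits.

\paragraph{Organization}
Section~\ref{sec:not} fixes notation. Section~\ref{sec:rev} reviews earlier work and states the matrix results that we use. Section~\ref{sec:main} contains the main theorems, their proofs, and examples showing their limits. A scaling lemma is proved in the appendix.

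\section{Notation}\label{sec:not}
All tensors are real. The letters $c$ and $C$ denote positive absolute constants that may change from line to line; numbered constants stay fixed. Throughout, $\eps,t\in(0,1/2]$.

\paragraph{Restrictions and slices}
We regard $\T\in\bigotimes^3\R^n$ as a trilinear form. For $A_1,A_2,A_3\in\R^{n\times m}$, the \emph{restriction} $\T(A_1,A_2,A_3)$, of size $m$, is the form $(a,b,c)\mapsto\T(A_1a,A_2b,A_3c)$. A \emph{principal subtensor} keeps the same set of indices in all three modes. A \emph{slice along $z$} is a matrix obtained by inserting $z$ into one mode, or its transpose. The \emph{unit tensor} is $\I_m=\sum_{i=1}^me_i^{\otimes3}$.

\paragraph{Tensor norm}
The operator norm $\norm\T$ is the maximum of $\T(x,y,z)$ over unit vectors. For symmetric $\T$, Banach's theorem says that it is also the maximum of $|\T(x,x,x)|$.

\paragraph{Parts of a tensor}
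We write $\T=\T^{\rm diag}+\T^{\rm pair}+\T^{\rm dist}$, where the three terms hold the entries $\T_{ijl}$ for which $\{i,j,l\}$ has one, two and three elements.

\paragraph{Slice rank and subrank}
The \emph{slice rank} $\SR(\T)$ is the least value of $\sum_\nu\codim W_\nu$ over subspaces such that $\T$ vanishes on $W_1\times W_2\times W_3$ \cite{TS}. Define the \emph{approximate subrank} by
\[
\Sub_\eps(\T)=\max\{m:\ \norm{\T(A_1,A_2,A_3)-\I_m}\le\eps\text{ for some }A_1,A_2,A_3\in\R^{n\times m}\}.
\]
For symmetric $\T$, the number $\Sub^s_\eps(\T)$ is defined with $A_1=A_2=A_3$. Replacing $\eps$ by $0$ gives Strassen's subrank $\Sub_0$ \cite{Strassen}.

\section{Review on diagonal restrictions}\label{sec:rev}
Derksen, Makam and Zuiddam \cite{DMZ} proved that a generic $n\times n\times n$ tensor has subrank $\Theta(\sqrt n)$, although its slice rank is $n$. The border subrank, in which the error is required to tend to zero, has the same generic order \cite{BCDR}. In the other direction, Chen and Ye \cite{CY} bounded the geometric rank by a quadratic function of the subrank. Together with \cite{AKZ,CM}, this gives $\Sub_0(\T)\ge c\sqrt{\SR(\T)}$. To our knowledge, this was also the best general lower bound on $\Sub_\eps$. Results on subtensors of high rank \cite{Karam,Lin} preserve a rank but do not produce a diagonal tensor. Auddy and Yuan \cite{AY} developed dimension-free perturbation bounds for orthogonally decomposable tensors, and showed that the literal Courant--Fischer formulas fail for them.

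For matrices, Bourgain and Tzafriri proved that a nearly diagonal restriction of proportional size can be found by selecting coordinates.

\begin{theorem}[\cite{BT87,BT91}]\label{thm:BT}
Let $H$ be an $n\times n$ matrix with zero diagonal, and let $0<\eta<1$. Then $H$ has a principal submatrix of size at least $c\eta^2n$ and norm at most $\eta\norm H$.
\end{theorem}

If the entries are small, a random selection works \cite{BT91}. The following form comes from \cite[inequality (4.3) and Proposition~9]{Tropp}, taken there with $\varrho=\mu^2$ and $\lambda=1/4$, and from Markov's inequality.

\begin{proposition}\label{prop:Tropp}
Let $H$ be an $n\times n$ matrix, $n\ge8$, with $\norm H\le1$ and entries of modulus at most $\mu$. Keep each index independently with probability $q$. With probability at least $1-n^{-2}$, the resulting principal submatrix has norm at most $C(q^{1/4}+\sqrt\mu\log n)$.
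\end{proposition}

We also use a bound of Bandeira, Boedihardjo and van Handel.

\begin{proposition}[{\cite[Corollary~2.2 and Lemma~2.5]{BBvH}}]\label{prop:BBvH}
Let $X$ be a centered Gaussian matrix with at most $n$ rows and at most $n$ columns, $n\ge2$. Let $\sigma^2=\max\{\norm{\E XX^\top},\norm{\E X^\top X}\}$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then $\E\norm X\le C(\sigma+v\log^{3/2}n)$.
\end{proposition}

For tensors, selecting coordinates is not enough; see Example~1 below. We shall instead add coordinates in random groups of size $r$. This multiplies the diagonal by $r^{-1/2}$, and the task is to show that the rest of the tensor shrinks by more. Random block bases have been used to nearly diagonalize linear operators, for instance in \cite{Lechner}. Our sorting of coefficients by size, followed by a count of coincidences, is in the tradition of Kahn and Szemer\'edi \cite{FKS}.

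\section{Nearly SOD restrictions}\label{sec:main}
Our two main results are the following.

\begin{theorem}\label{thm:main}
Let $\T\in\bigotimes^3\R^n$ be symmetric with $\norm\T\le1$. Suppose that $u_1,\dots,u_k$ are orthonormal and that $|\T(u_i,u_i,u_i)|\ge t$ for all $i$. Then there are $m\ge(\eps t)^Ck$, $\lambda\ge(\eps t)^C$, and a matrix $U\in\R^{n\times m}$ with orthonormal columns in the span of the $u_i$, such that
\begin{equation}\label{eq:sod}
\norm{\T(U,U,U)-\lambda\I_m}\le\eps\lambda .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:rank}
Every nonzero $\T\in\bigotimes^3\R^n$ satisfies
\[
\eps^C\SR(\T)\le\Sub_\eps(\T)<4\SR(\T).
\]
If $\T$ is symmetric, the same bounds hold for $\Sub^s_\eps(\T)$.
\end{theorem}

Three remarks are in order. First, Algorithm~\ref{alg} with $\theta=0$ supplies the hypothesis of Theorem~\ref{thm:main} for $\T/g_1$ whenever $g_k\ge tg_1$. Second, nothing is assumed about the off-diagonal entries or the unfoldings of $\T$, and no logarithm of the dimension is lost. Third, for $\eps\le1/50$ the tensor $\T(U,U,U)$ meets the hypotheses of \cite[Theorem~4.1]{MHG17} with $\theta=1/2$.

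Subsection~\ref{sub:proof} proves Theorem~\ref{thm:main}, and subsection~\ref{sub:ex} gives three examples. Subsection~\ref{sub:t} removes the parameter $t$, which leads to a min--max principle and to Theorem~\ref{thm:rank}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}
Both theorems rest on the next statement, in which symmetry is optional.

\begin{proposition}\label{prop:core}
Let $\T\in\bigotimes^3\R^n$ satisfy $\norm\T\le1$ and $|\T_{iii}|\ge t$ for all $i$. Then there are $m\ge(\eps t)^Cn$ and $A_1,A_2,A_3\in\R^{n\times m}$, of norm at most $(\eps t)^{-C}$, such that $\norm{\T(A_1,A_2,A_3)-\I_m}\le\eps$. If $\T$ is symmetric, one can take $A_1=A_2=A_3$.
\end{proposition}

When $n$ is bounded by a fixed power of $1/(\eps t)$, we can take $m=1$. We therefore assume in the proofs that \emph{$n$ is large}, meaning that it exceeds a sufficiently high absolute power of $1/(\eps t)$.

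We begin with elementary facts about the three parts of a tensor.

\begin{lemma}\label{lem:parts}
Let $\G\in\bigotimes^3\R^N$ with $\norm\G\le1$, and let $0<\eta<1$.
\begin{enumerate}
\item[(i)] $\norm{\G^{\rm diag}}\le1$, $\norm{\G^{\rm pair}}\le3$ and $\norm{\G^{\rm dist}}\le5$.
\item[(ii)] Some principal subtensor of $\G^{\rm pair}$ of size at least $c\eta^2N$ has norm at most $\eta$.
\item[(iii)] $\norm{\G^{\rm dist}}\le27\max|\G(a,b,c)|$, where $a,b,c$ range over vectors of norm at most one with pairwise disjoint supports.
\end{enumerate}
\end{lemma}

\begin{proof}
For unit vectors $a,b,c$ we have $\sum_i|a_ib_i|\le1$. This bounds the diagonal part, and it gives
\[
\Big|\sum_ia_ib_i\sum_{l\ne i}\G_{iil}c_l\Big|\le\max_i\Big(\sum_{l\ne i}\G_{iil}^2\Big)^{1/2}\le1 .
\]
The entries $\G_{ili}$ and $\G_{lii}$ are treated alike, and (i) follows.

For (ii), select each index independently with probability $q=\eta^2/54$. Discard a selected $i$ if the sum of $\G_{iil}^2+\G_{ili}^2+\G_{lii}^2$ over selected $l\ne i$ exceeds $6q$. This sum has mean at most $3q$, so each index survives with probability at least $q/2$. On the survivors, the norm is at most $3\sqrt{6q}=\eta$.

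For (iii), put each index independently and uniformly into one of three sets $J_1,J_2,J_3$. Then $\G^{\rm dist}(a,b,c)=27\,\E\,\G(a|_{J_1},b|_{J_2},c|_{J_3})$.
\end{proof}

Call $\T\in\bigotimes^3\R^n$ \emph{$\delta$-thin} if every slice along a unit vector has at most $n^{2/3}$ columns of norm greater than $\delta$. We first show that random grouping works for thin tensors. We then show that every tensor with a large diagonal has a thin restriction with a large diagonal.

\begin{lemma}\label{lem:thin}
There is an absolute constant $c_1\in(0,1)$ such that Proposition~\ref{prop:core} holds, with $A_1=A_2=A_3$, whenever $\T$ is $(c_1\eps t)$-thin.
\end{lemma}

\begin{proof}
After changing the signs of basis vectors, we may assume that $\T_{iii}\ge t$. Put
\[
\delta=c_1\eps t,\qquad r=\lceil\delta^{-4}\rceil,\qquad m=\lfloor n/r^{12}\rfloor .
\]
Call the elements of $[m]\times[r]$ \emph{slots}. Let $\xi$ be a uniformly random injection from the slots to $[n]$, and let $V$ have the orthonormal columns
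\[
v_i=r^{-1/2}\sum_{\alpha=1}^re_{\xi(i,\alpha)},\qquad i\in[m].
\]
We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:claim}
|\T(Va,Vb,Vc)|\le C\delta r^{-1/2}
\end{equation}
for all $a,b,c$ of norm at most one with pairwise disjoint supports. The idea is to delete a part of norm $O(r^{-1/2})$ from each of $Va$, $Vb$ and $Vc$. The value of $\T$ on the three remaining vectors will be negligible, and its contraction with any two of them will have norm $O(\delta)$.

\emph{Step 1: patterns.} A \emph{pattern} specifies the following for each level $0\le j\le\log_2m$ and each mode $\nu\in[3]$: a set $B_{j\nu}\subset[m]$ of size at most $2^j$, a sign for each of its elements, and a height $h_{j\nu}\in\{1,2^{-1},\dots,2^{-j}\}$. The sets must be pairwise disjoint, and $\sum_j2^jh_{j\nu}^2\le10$ for each $\nu$. Define the \emph{blocks} and their sums by
\[
x_{j\nu}=h_{j\nu}\sum_{i\in B_{j\nu}}\pm v_i,\qquad x^\nu=\sum_jx_{j\nu}.
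\]
It suffices to bound $|\T(x^1,x^2,x^3)|$ for all patterns. To see this, rank the nonzero entries of $a$ by decreasing modulus. Let $B_{j1}$ hold the indices of ranks $2^j,\dots,2^{j+1}-1$, and let $h_{j1}$ be the least admissible height that dominates these entries. If $a^*_i$ is the $i$th largest modulus, then $\sum_j2^j(a^*_{2^j})^2\le2$, so $\sum_j2^jh_{j1}^2\le4\cdot2+2$. Treat $b$ and $c$ in the same way. Since $\T(Va,Vb,Vc)$ is affine in each entry, the entries can be moved one at a time to $\pm h_{j\nu}$ without decreasing its modulus.

\emph{Step 2: cleaning the blocks.} Fix a pattern. Consider a block $x$ of level $j$ and height $h$, and write $s=2^j$ and $\omega=h\sqrt s$. The block has at most $rs$ nonzero coordinates, each of modulus $h/\sqrt r$, so $\norm x\le\omega$. For $w\in\R^n$, put
\[
\Gamma_s(w)=\{\beta\in[n]:|w_\beta|>(ns)^{-1/4}\norm w\},\qquad\text{so that}\quad|\Gamma_s(w)|\le\sqrt{ns}.
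\]
If $y$ is obtained from $x$ by zeroing a set of coordinates that includes $\Gamma_s(w)$, then
\begin{equation}\label{eq:flat}
|\ip wy|\le\eta_s\,\omega\norm w,\qquad\text{where }\eta_s=\sqrt r\,(s/n)^{1/4}.
\end{equation}
As $s\le n/r^{12}$, the sum of $\eta_s$ over all levels is at most $Cr^{-5/2}$.

Process the blocks in increasing order of level, and within a level in order of mode. Each block $x$ is replaced by a \emph{cleaned} block $y$ as follows. Let $y^1,y^2,y^3$ be the sums, in each mode, of the blocks cleaned so far. They have norm at most $\sqrt{10}$. Suppose that $x$ has mode~1; for the other modes, permute the roles. Define
\begin{gather*}
M_2u=\T(u,y^2,\cdot),\qquad M_3u=\T(u,\cdot,y^3),\\
w_1=\T(\cdot,y^2,y^3),\qquad w_2=M_2^\top M_2y^1,\qquad w_3=M_3^\top M_3y^1 .
\end{gather*}
All of these have norm at most $C$. Obtain $y$ from $x$ by zeroing the coordinates in $\Gamma_s(w_1)\cup\Gamma_s(w_2)\cup\Gamma_s(w_3)$.

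\emph{Step 3: few coincidences.} A \emph{test} consists of a set $\Sigma$ of slots and a set $\Gamma\subset[n]$ that depends on $\xi$ only through its values outside $\Sigma$. A \emph{hit} is a slot of $\Sigma$ that $\xi$ maps into $\Gamma$. We attach three kinds of tests to the block $x$.
\begin{enumerate}
\item[(a)] $\Sigma$ is the set of slots of $x$, and $\Gamma=\Gamma_s(w_1)\cup\Gamma_s(w_2)\cup\Gamma_s(w_3)$.
\item[(b)] $\Sigma$ is the same, and $\Gamma$ consists of the $\beta$ with $\norm{M_\nu e_\beta}>\delta\norm{y^\nu}$ for $\nu=2$ or $\nu=3$.
\item[(c)] Label the slots of $x$ by distinct vectors of $\mathbb F_2^\ell$, where $2^\ell\le2rs$. Each linear functional on $\mathbb F_2^\ell$ splits the slots in two, and so splits $x$ as $x'+x''$. For each such splitting, $\Sigma$ is the set of slots of $x'$, and $\Gamma=\Gamma_s(M_2^\top M_2x'')\cup\Gamma_s(M_3^\top M_3x'')$.
\end{enumerate}
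These are tests, because $y^1,y^2,y^3$ depend only on the slots of earlier blocks. In every case $|\Gamma|\le3n(s/n)^{1/3}$; for (b), this follows from thinness.

Conditionally on its values outside $\Sigma$, the map $\xi$ is a uniform injection of $\Sigma$ into at least $n/2$ coordinates. Hence a given test has $48s$ or more hits with probability at most
\[
\binom{rs}{48s}\big(6(s/n)^{1/3}\big)^{48s}\le\big(r(s/n)^{1/3}\big)^{48s}\le(s/n)^{12s},
\]
where we used $r\le(n/s)^{1/12}$.

The tests of level $j$ involve only the levels $0,\dots,j$ of the pattern, and we now count the choices for these. There are at most $(2em/s')^{s'}\le(n/s')^{s'}$ signed subsets of $[m]$ of size at most $s'$. The product of these bounds over $s'=1,2,4,\dots,s$ is at most $4^s(n/s)^{2s}$. The heights in one mode can be chosen in at most $4^s$ ways. The three modes together therefore allow at most $(n/s)^{9s}$ choices. Each choice gives at most $3(2+2rs)\le(n/s)^s$ tests of level $j$.

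Since $\sum_s(s/n)^{2s}<1/4$, the following holds with probability at least $3/4$: for every pattern and every $j$, each test of level $j$ has fewer than $48\cdot2^j$ hits. We assume this from now on.

\emph{Step 4: proof of \eqref{eq:claim}.} We keep the notation of Step~2. Test (a) gives
\begin{equation}\label{eq:del}
\norm{x-y}^2\le48\,\omega^2/r .
\end{equation}
Let $M$ be $M_2$ or $M_3$. Any two slots are separated by exactly half of the splittings in (c). Writing $\operatorname{avg}$ for the average over the splittings, we obtain
\[
\norm{Mx}^2=\frac{h^2}r\sum_{\beta\in\operatorname{supp}x}\norm{Me_\beta}^2+4\operatorname{avg}\ip{x'}{M^\top Mx''}.
\]
By test (b), the first term is at most $C\omega^2(\delta^2+1/r)$. In the second term, the hits of test (c) form a part of $x'$ of norm at most $\omega\sqrt{48/r}$, and \eqref{eq:flat} applies to the rest of $x'$. That term is therefore at most $C\omega^2r^{-1/2}$. Using \eqref{eq:del} and $r^{-1/2}\le\delta^2$, we conclude that
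\begin{equation}\label{eq:My}
\norm{My}^2\le C\delta^2\omega^2 .
\end{equation}

Now add $y$ to $y^1$. The number $\T(y^1,y^2,y^3)$ changes by $\ip{w_1}y$. The numbers $\norm{\T(y^1,y^2,\cdot)}^2$ and $\norm{\T(y^1,\cdot,y^3)}^2$ change by
\[
2\ip{w_2}y+\norm{M_2y}^2\qquad\text{and}\qquad2\ip{w_3}y+\norm{M_3y}^2,
\]
while $\norm{\T(\cdot,y^2,y^3)}^2$ does not change. Sum these increments over all blocks, using \eqref{eq:flat}, \eqref{eq:My} and $\sum\omega^2\le30$. At the end of the process,
\[
|\T(y^1,y^2,y^3)|\le Cr^{-5/2},\qquad\norm{\T(y^1,y^2,\cdot)}+\norm{\T(y^1,\cdot,y^3)}+\norm{\T(\cdot,y^2,y^3)}\le C\delta .
\]
The blocks have disjoint supports, so \eqref{eq:del} also gives $\norm{x^\nu-y^\nu}\le Cr^{-1/2}$. Writing $x^\nu=y^\nu+(x^\nu-y^\nu)$ and expanding yields
\[
|\T(x^1,x^2,x^3)|\le Cr^{-5/2}+C\delta r^{-1/2}+Cr^{-1}\le C\delta r^{-1/2}.
\]
This proves \eqref{eq:claim}.

\emph{Step 5: the diagonal.} Let $\G=\T(V,V,V)$, so that $\norm\G\le1$. The number $r^{3/2}\G_{iii}$ is the sum of $r$ diagonal entries of $\T$ and fewer than $r^3$ other entries. In each of the other entries, some slot occurs exactly once. Fixing two indices of $\T$ leaves a vector of norm at most one, so such an entry has expected modulus at most $(n-2)^{-1/2}$. For large $n$, the total expected modulus is at most $rt/16$. Thus $\G_{iii}<t/(2\sqrt r)$ has probability at most $1/8$. With probability at least $3/4$, this happens for at most half of the indices.

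Fix $\xi$ for which this event and \eqref{eq:claim} both hold, and discard the indices with $\G_{iii}<t/(2\sqrt r)$. Apply Lemma~\ref{lem:parts}(ii) with $\eta=\delta r^{-1/2}$, and combine Lemma~\ref{lem:parts}(iii) with \eqref{eq:claim}. This leaves at least $(\eps t)^Cn$ indices on which $\norm{\G-\G^{\rm diag}}\le C\delta r^{-1/2}$. Let $A$ have the columns $\G_{iii}^{-1/3}v_i$ for these indices. Then $\norm A\le(2\sqrt r/t)^{1/3}$, and $\T(A,A,A)$ is within $C\delta/t=Cc_1\eps$ of the unit tensor. The last constant $C$ does not depend on $c_1$, so a small $c_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Put $\delta=c_1\eps t/4$, $d=\lceil\sqrt n\rceil$ and $f=t^2n/72$. Call a subspace $W$, with orthogonal projector $P$, \emph{rich} if some slice of $\T(P,P,P)$ along a unit vector of $W$ has at least $2d$ singular values greater than $\delta$.

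\emph{Case 1: some $W$ of codimension at most $f$ is not rich.} Let $\T'=\T(P,P,P)$. Each slice of $\T'$ along a unit vector is the sum of a matrix of norm at most $\delta$ and a matrix of squared Frobenius norm at most $2d$. So at most $2d/\delta^2\le(n/2)^{2/3}$ of its columns have norm greater than $2\delta$.

Since $\sum_i\norm{e_i-Pe_i}^2\le f$, at least $n/2$ indices satisfy $\norm{e_i-Pe_i}\le t/6$. For these, $|\T'_{iii}|\ge t/2$. The principal subtensor of $\T'$ on these indices is $2\delta$-thin, and Lemma~\ref{lem:thin} applies with $t/2$ in place of $t$.

\emph{Case 2: every subspace of codimension at most $f$ is rich.} Here we abandon the given diagonal and build a new one greedily. Start with $S_0=0$. For $i=1,\dots,\lceil f/3\rceil$, let $W_i$ be the orthogonal complement of $z_1,\dots,z_{i-1}$ and of the eigenvectors of $S_{i-1}$ with eigenvalue greater than one. The construction will keep $S_{i-1}\succeq0$ and $\operatorname{tr}S_{i-1}\le2(i-1)$. Hence $\codim W_i\le3(i-1)\le f$, and $W_i$ is rich.

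Choose a unit vector $z_i\in W_i$ witnessing this. Let $(u_{ij},u'_{ij})_{j\le d}$ be pairs of left and right singular vectors of the corresponding slice, with singular values greater than $\delta$. They lie in $W_i$. If $\T$ is symmetric, then $d$ of the $2d$ large eigenvalues share a sign. In that case we may replace $z_i$ by $-z_i$ if necessary and take $u'_{ij}=u_{ij}$. Let $P_i$ project onto the span of the $u_{ij}$ and $u'_{ij}$, and put $S_i=S_{i-1}+P_i/d$. The range of $P_i$ lies in the invariant subspace on which $S_{i-1}\preceq I$. By induction, $\norm{S_i}\le2$ for all $i$.

Keep $N\ge f/9$ indices for which $z_i$ is inserted into the same mode. After permuting the modes, this is the third one. With independent standard Gaussian variables $\zeta_{ij}$, define
\[
x_i=d^{-1/2}\sum_j\zeta_{ij}u_{ij},\qquad y_i=d^{-1/2}\sum_j\zeta_{ij}u'_{ij}.
\]
Then $\norm{x_i}=\norm{y_i}$ and $\T(x_i,y_i,z_i)\ge\delta\norm{x_i}^2$. Let $X,Y,Z$ have the columns $x_i,y_i,z_i$. The columns of $Z$ are orthonormal. We have $\E XX^\top\preceq2I$ and $\E X^\top X=I$, and the covariance matrix of the entries of $X$ has norm $1/d$. Proposition~\ref{prop:BBvH} gives $\E\norm X\le C$, and the same holds for $Y$.

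With probability close to one, $1/2\le\norm{x_i}^2\le2$ for all $i$. For distinct $i,j,l$, condition on all the Gaussian vectors with index other than $i$. Then $\T(x_i,y_j,z_l)$ and $\T(x_i,x_j,x_l)$ are centered Gaussian variables, of variance at most $4/d$ when $\norm{x_j}^2,\norm{x_l}^2\le2$. By a union bound and Markov's inequality, we can fix an outcome with
\begin{equation}\label{eq:good}
\norm X,\norm Y\le C,\qquad\T(x_i,y_i,z_i)\ge\delta/2,\qquad|\T(x_i,y_j,z_l)|,\ |\T(x_i,x_j,x_l)|\le n^{-1/5}
\end{equation}
for all distinct $i,j,l$.

Let $\tau=c_2\eps\delta$, where $c_2\in(0,1)$ will be chosen below. If $\T$ is not symmetric, put $\G=\T(X,Y,2\tau Z)$. Its diagonal entries are at least $\tau\delta$. If $\T$ is symmetric, then $Y=X$, and we put
\[
\G=\T(X+\tau Z,\,X+\tau Z,\,X+\tau Z).
\]
In this case the values of the cubic form at $x_i+\tau z_i$ and $x_i-\tau z_i$ differ by at least $3\tau\delta-2\tau^3\ge2\tau\delta$. After changing the signs of some columns of $Z$, we again have $|\G_{iii}|\ge\tau\delta$. These sign changes preserve the upper bounds in \eqref{eq:good}.

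In either case write $\G=\G_0+\G_1$, where $\G_0$ collects the terms of degree at most one in $\tau$. Then $\norm{\G_0}\le C$ and $\norm{\G_1}\le C\tau^2$, and the entries of $\G_0^{\rm dist}$ have modulus at most $4n^{-1/5}$.

We now pass twice to a principal subtensor. First, by Lemma~\ref{lem:parts}(ii), we keep a proportion $c\tau^4$ of the indices and obtain $\norm{\G_0^{\rm pair}}\le\tau^2$. Suppose that $N'$ indices remain. Next, keep each of them with probability $q=c\tau^8$. Up to transposition, $\G_0^{\rm dist}$ has $3N'$ slices along basis vectors, each of norm at most $C$ by Lemma~\ref{lem:parts}(i). By Proposition~\ref{prop:Tropp}, and because $n$ is large, all of them have norm at most $\tau^2$ after the selection, with probability at least $1-3/N'$. Fix such a selection with at least $qN'/2$ indices.

Consider a slice of the resulting subtensor of $\G$ along a unit vector $z$. The contribution of $\G_0^{\rm dist}$ to its column $\beta$ is a slice of $\G_0^{\rm dist}$ along $e_\beta$, applied to $z$. So this contribution has norm at most $\tau^2$. The tensors $\G_0^{\rm pair}$ and $\G_1$ contribute at most $C\tau^2$, and $\G_0^{\rm diag}$ contributes at most $C|z_\beta|$. Hence all but $\tau^{-4}$ columns have norm at most $C\tau^2$.

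After division by an absolute constant $C_0\ge1$, the subtensor has norm at most one and is $C_1\tau^2$-thin. Its diagonal entries have modulus at least $t'=\tau\delta/C_0$. The constants $C_0$ and $C_1$ do not depend on $c_2$, so a small $c_2$ gives $C_1\tau^2\le c_1\eps t'$. Lemma~\ref{lem:thin} now applies with $t'$ in place of $t$.

Every step retained at least a proportion $(\eps t)^C$ of the indices and used matrices of norm at most $(\eps t)^{-C}$. For symmetric $\T$, every step used the same matrix in all three modes. Composing these matrices proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restrict $\T$ to the span of the $u_i$, and apply Proposition~\ref{prop:core} with $\eps'=c\eps$. We obtain a matrix $A$ with $\norm A\le K=(\eps t)^{-C}$ such that $\T(A,A,A)$ is within $\eps'$ of the unit tensor. Each column $a$ satisfies $\norm a^3\ge1-\eps'$.

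By the pigeonhole principle, at least a proportion $c\eps'/K^2$ of the columns have squared norms in one interval $[\mu^2,\mu^2+\eps']$, where $1/2\le\mu\le K$. Apply Theorem~\ref{thm:BT} to the off-diagonal part of their Gram matrix. This leaves $m\ge(\eps t)^Ck$ columns, still denoted by $A$, with $\norm{A^\top A-\mu^2I}\le2\eps'$.

Put $B=\mu(A^\top A)^{-1/2}$, so that $\norm{B-I}\le C\eps'$. The matrix $U=\mu^{-1}AB$ has orthonormal columns, and $\mu^3\T(U,U,U)=\T(AB,AB,AB)$ is within $C\eps'\le\eps$ of $\I_m$. This is \eqref{eq:sod} with $\lambda=\mu^{-3}\ge K^{-3}$.
\end{proof}

\subsection{Examples}\label{sub:ex}

\paragraph{Example 1: selecting coordinates does not suffice}
Fix $\rho>0$. The standard random construction \cite{EH} gives a number $D$ and $3$-uniform hypergraphs of maximum degree at most $D$ and arbitrarily large girth, in which every set containing a proportion $\rho$ of the vertices contains an edge. Take one of girth greater than $D^2$, and define the symmetric tensor $\T$ by
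\[
\T(x,x,x)=\sum_ix_i^3+\sum_{\text{edges }\{i,j,l\}}x_ix_jx_l .
\]
Let $\norm x=1$. The edges that contain a vertex with $|x_i|\le1/D$ contribute at most $1/2$ in modulus. The other edges lie within a set of at most $D^2$ vertices, so they form a forest. Root this forest, and bound the term of each edge by half the sum of the squares at its two children. These edges then also contribute at most $1/2$.

Thus $\norm\T\le2$ and $\T_{iii}=1$. Yet every principal subtensor of proportion $\rho$ is at distance at least $1/6$ from all diagonal tensors. So Theorem~\ref{thm:BT} has no literal extension to tensors.

\paragraph{Example 2: a power of $\eps$ must be lost}
Let $\T$ be the symmetrization of an array of independent $N(0,1/n)$ entries. Then $\norm\T\le C$ with high probability. Fix $U\in\R^{n\times m}$ with orthonormal columns. The entries of $\T(U,U,U)$ with $i<j<l$ are independent $N(0,1/(6n))$ variables. Their squares sum to at least $cm^3/n$, except with probability $e^{-cm^3}$. The matrices $U$ have an $n^{-2}$-net of size $e^{Cnm\log n}$, and the Frobenius norm of a tensor of size $m$ is at most $m$ times its operator norm. Hence, with high probability,
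\[
\norm{\T(U,U,U)-\lambda\I_m}\ge c\sqrt{m/n}\qquad\text{for all }U,\ \lambda\text{ and }m\ge C\sqrt{n\log n}.
\]
Taking $\lambda=0$ shows that $g_{\lceil n/2\rceil}\ge c$, so Theorem~\ref{thm:main} applies with $k=\lceil n/2\rceil$ and an absolute $t$. On the other hand, \eqref{eq:sod} implies $\lambda\le2\norm\T$, and therefore $m\le C(\eps^2n+\sqrt{n\log n})$. In particular, the noise level $\eps=O(m^{-1/2})$ of \cite{MHG15} cannot be reached beyond dimension $C\sqrt{n\log n}$. The dimension-free level of \cite{MHG17} is reached in dimension $cn$.

\paragraph{Example 3: the theorems fail in order four}
The quartic form $\norm x^4$ has all its greedy values equal to one, and it vanishes on no nonzero subspace. Each of its restrictions to $\R^2$ is the square of a nonnegative quadratic form $q$. If $q^2$ were close to $x_1^4+x_2^4$, then $q$ would be close to $1$ at $e_1,e_2$ and close to $2^{-1/2}$ at $(e_1\pm e_2)/\sqrt2$. This is impossible, since both pairs of values sum to the trace of $q$.

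\subsection{Removal of the ratio $t$}\label{sub:t}
The converse statements all follow from one observation.

\begin{lemma}\label{lem:codim}
Every subspace of $\R^m$ of codimension at most $m/4$ contains a unit vector $x$ with $\I_m(x,x,x)>1/2$.
\end{lemma}

\begin{proof}
Let $P$ be the projector onto the subspace. Some $i$ satisfies $\norm{Pe_i}^2\ge3/4$. The vector $x=Pe_i/\norm{Pe_i}$ has $x_i\ge\sqrt3/2$, so $\sum_jx_j^3\ge(3/4)^{3/2}-(1/4)^{3/2}>1/2$.
\end{proof}

For a symmetric tensor, let $d_m$ be the supremum of the $\lambda\ge0$ for which \eqref{eq:sod} holds with some $U$ having $m$ orthonormal columns. Put $d_m=0$ if there is no such $\lambda$. The next result is a substitute for the Courant--Fischer principle, and holds for every symmetric tensor.

\begin{corollary}\label{cor}
Let $\eps\le1/4$ and $\alpha>0$. There is $c(\alpha,\eps)>0$ such that every symmetric $\T\in\bigotimes^3\R^n$ satisfies
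\[
c(\alpha,\eps)\max_kk^\alpha g_k\le\max_mm^\alpha d_m\le4^{\alpha+1}\max_kk^\alpha g_k .
\]
\end{corollary}

\begin{proof}
Suppose that \eqref{eq:sod} holds, and let $k=\lceil m/4\rceil$. Apply Lemma~\ref{lem:codim} to the subspace of vectors $x$ with $Ux\perp\hat v_1,\dots,\hat v_{k-1}$. This gives $g_k\ge(1/2-\eps)\lambda\ge\lambda/4$, and the upper bound follows.

For the lower bound, assume $\T\ne0$. Let $k$ maximize $k^\alpha g_k$, and put $j=\lceil k/2\rceil$. On the span of $\hat v_j,\dots,\hat v_k$, the tensor has norm $g_j\le2^\alpha g_k$. Apply Theorem~\ref{thm:main} to this restriction divided by $g_j$, with $t=2^{-\alpha-1}$. It gives $m\ge(\eps t)^Ck/2$ with $d_m\ge(\eps t)^Cg_k$.
\end{proof}

If we may also choose the inner product, then $t$ can be made an absolute constant. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:scale}
Every nonzero $\T\in\bigotimes^3\R^n$ has a restriction of size at least $c\SR(\T)$ whose norm is at most one and whose diagonal entries are at least $2^{-13}$. If $\T$ is symmetric, the same matrix can be used in all three modes.
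\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The lower bounds follow from Lemma~\ref{lem:scale} and Proposition~\ref{prop:core}; absolute factors are absorbed into $\eps^C$ because $\eps\le1/2$. For the upper bound, suppose that $\norm{\T(A_1,A_2,A_3)-\I_m}\le1/2$, and let $W_1,W_2,W_3$ attain the slice rank. The restriction vanishes on $\bigcap_\nu A_\nu^{-1}(W_\nu)$, which has codimension at most $\SR(\T)$. Lemma~\ref{lem:codim} forces $\SR(\T)>m/4$.
\end{proof}

\section{Conclusion}
We have shown that the greedy values of any symmetric third-order tensor measure, up to constant factors, its nearly SOD restrictions. When the inner product is free, the largest size of such a restriction is proportional to the slice rank. The quadratic gap between subrank and slice rank thus closes at every fixed positive accuracy.

These are existence results: we have not addressed the cost of the maximizations in Algorithm~\ref{alg}, and the exponents in our proofs are far from optimized. Example~2 suggests what the true dependence on $\eps$ may be.

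\begin{question}
Does every real third-order tensor satisfy $\Sub_\eps(\T)\ge c\eps^2\SR(\T)$?
\end{question}

\appendix
\section{Adapting the inner product}
We prove Lemma~\ref{lem:scale}. Step~1 is a known argument \cite{Schmidt,AKZ,CM}, which we include for completeness. Step~3 is modeled on John's maximal volume position. Let $k=\SR(\T)$. We may assume that $k\ge36$, since otherwise a restriction of size one suffices.

\emph{Step 1: the singular locus is small.} If $\T$ is symmetric, consider the cubic form $\T(x,x,x)$ on $\R^n$. Otherwise, regard $\T(x,y,z)$ as a cubic form on $\R^{3n}$. Let $F$ be the symmetric trilinear form of this cubic, and let $\gamma$ be the codimension of the complex variety $\{x:F(x,x,\cdot)=0\}$.

Take a smooth point $x$ of a component of codimension $\gamma$. Each tangent vector $u$ at $x$ is the velocity at time zero of a holomorphic curve in that component. Differentiating the defining equation once and twice along the curve gives
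\[
F(x,u,\cdot)=0,\qquad F(u,u,\cdot)+F(x,\ddot x,\cdot)=0 .
\]
Evaluating the second identity at $u$ and using the first, we get $F(u,u,u)=0$.

The real points of the tangent space therefore form a subspace of codimension at most $2\gamma$ on which the cubic vanishes. In the symmetric case, take each $W_\nu$ to be this subspace. In the other case, take the $W_\nu$ to be its intersections with the three summands of $\R^{3n}$. Either way $k\le6\gamma$.

\emph{Step 2: a nonsingular restriction.} Put $N=\lfloor\gamma/3\rfloor\ge k/36$. Restrict $\T$ to generic $N$-dimensional subspaces, one in the symmetric case and three otherwise. These can be taken real, since real points are Zariski dense in the Grassmannian.

The corresponding complex projective space, or product of three projective spaces, has dimension less than $\gamma$. It therefore misses the singular locus of the hypersurface defined by $\T$. By Bertini's theorem, it meets the smooth locus transversally. So the restriction $\mathcal S\in\bigotimes^3\R^N$ is nonsingular. This means that $\Delta(\mathcal S)\ne0$, where $\Delta$ is the discriminant in the symmetric case and the hyperdeterminant otherwise \cite[Chapters~13 and~14]{GKZ}. The polynomial $\Delta$ satisfies
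\[
|\Delta(\mathcal S(A_1,A_2,A_3))|=|\det A_1\det A_2\det A_3|^{b}\,|\Delta(\mathcal S)|
\]
for some $b>0$. Here and below, the three matrices are equal in the symmetric case.

\emph{Step 3: nearly maximal volume.} Since $\Delta$ is bounded on the unit ball, $|\det A_1\det A_2\det A_3|$ is bounded subject to $\norm{\mathcal S(A_1,A_2,A_3)}\le1$. Choose matrices attaining more than half of the supremum, and put $\G=\mathcal S(A_1,A_2,A_3)$.

We claim that $\norm{\G(P,P,P)}>2^{-13}$ for every orthogonal projector $P$ of corank at most $N/8$. If not, put $B=16P+16^{-3}(I-P)$. Expanding into eight terms gives
\[
\norm{\G(B,B,B)}\le16^3\cdot2^{-13}+7/16<1,\qquad\text{while}\quad\det B\ge16^{N/2}>2 .
\]
The matrices $A_\nu B$ then contradict the choice of the $A_\nu$.

Finally, for $i=1,\dots,\lceil N/24\rceil$, choose unit vectors $x_i,y_i,z_i$, orthogonal to all the vectors chosen at earlier steps, with $\G(x_i,y_i,z_i)\ge2^{-13}$. The claim allows this because $3(i-1)\le N/8$. In the symmetric case, Banach's theorem allows $x_i=y_i=z_i$. The restriction of $\G$ to these three orthonormal systems has the required properties. \qed

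\end{document}
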